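# Recoverable Robust Timetables with a Limit on Each Recovery Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic recoverable robustness, a timetable must survive σ successive delays of size at most α, and recovery may change the times of only Δ events. Earlier work counts these changes against the original plan. We count them against the preceding timetable, so that a recovery algorithm can use spare changes to prepare for later delays. For deterministic recovery, delays in arbitrary order, σ ≥ 2 and Δ ≥ 1, we prove that the price of robustness on acyclic networks of width at most ω is

$$1+\Theta\Big(\min\Big\{1,\frac{\omega\log^2\sigma}{\Delta}\Big\}\Big)\frac{\alpha}{L_{\min}},$$

where $L_{\min}$ is the minimum duration of an activity. The upper bound is achieved by an algorithm that only postpones events. Recovery by the critical path method has linear dependence on σ, even on a linear graph. For arbitrary acyclic networks, we turn a bound on the average number of affected events per delay into a bound on every step. This costs a factor $O(\log\sigma)$ in the slack times and another in Δ, and the product of the two factors has optimal order.

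**Key words:** recoverable robustness, timetabling, delay management, price of robustness, online labeling.

## 1 Introduction

A timetable is protected against delays by slack time, which is fixed during planning, and by rescheduling, which takes place during operation. The *recoverable robustness* model of Liebchen, Lübbecke, Möhring and Stiller [14] treats the two together: a plan is robust if it can be repaired with limited means. For a single delay, the resulting timetabling problems have been studied on general networks [6] and on trees [9]. A periodic version is considered in [12].

Cicerone, Di Stefano, Schachtebeck and Schöbel [7] extended the model to a sequence of σ disturbances (see also [8]). The general framework of [7] includes a limit on the distance between the input and the output of *one* recovery step. The application to timetabling, however, compares every recovered timetable with the *original* plan. We call these limitations *stepwise* and *cumulative*.

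Under the cumulative limitation, recovery involves no real decision, because the critical path method (CPM) is always best. When at most Δ events may deviate from the plan, [7] obtains the price $1+\min\{1,\sigma/(\Delta+1)\}\alpha/L_{\min}$ on linear graphs. In the worst case, nothing is gained over strict robustness once σ > Δ.

If Δ describes what a dispatcher can do in response to one incident, the stepwise limitation is the natural one. We ask what robustness costs under this limitation. To our knowledge, this has not been investigated. For deterministic recovery algorithms we obtain the following results.

- On networks of width at most ω, which include those formed by ω train runs and the connections between them, the price is $1+\Theta(\min\{1,\omega\log^2\sigma/\Delta\})\alpha/L_{\min}$ (Theorem 1). Thus, on linear graphs, halving the slack of strict robustness takes $\Delta=\Theta(\log^2\sigma)$. With CPM it takes $\Delta\ge2\sigma-1$ (Proposition 1).
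- Theorem 1 allows delays in any order, as [7] does. If delays arrive chronologically on a linear graph and past events cannot be changed, the lower bound holds with $\log\sigma$ in place of $\log^2\sigma$, for σ ≥ 13 (Theorem 4). We do not close the resulting gap.
- On any acyclic network, suppose that any $k\le\sigma$ delays affect at most $k\rho$ events. Then $O(\log\sigma)$ times the slack permits recovery with $O(\rho\log\sigma)$ changes in every step. The product of these overheads has optimal order (Theorem 5).
- If the sum of the time changes in each step is limited instead, the dependence on σ is linear on linear graphs. We determine the leading constant for $\Delta\gg\sigma\alpha$ (Theorem 6).

The methods come from data structures. Moving slack between activities resembles moving empty cells in a sorted array, the *online labeling* problem. With linear space, that problem has deterministic cost $\Theta(\log^2 n)$ per insertion. The upper bound is due to Itai, Konheim and Rodeh [13] and, in the worst case, to Willard [16]. The lower bound is due to Bulánek, Koucký and Saks [5], building on Dietz, Seiferas and Zhang [10].

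Our lower bound takes four ideas from [5, 10]: lazy algorithms, a chain of nested intervals, the choice of these intervals by a potential, and accounting by phases. The setting differs in that times are real, the ends of the line can move, each activity can lose only α in total, and the mean slack ranges over all of $(0,\alpha)$. We give a short self-contained proof for this setting.

Our hierarchy of reserves is in the spirit of the resource controller of Afek, Awerbuch, Plotkin and Saks [1], which Emek and Korman [11] connected to labeling. Section 4 adapts the logarithmic method [4, 15]. Bender et al. [2, 3] study limited rescheduling when jobs are inserted and deleted, and [3] also uses sparse arrays.

Section 2 defines the model. Sections 3 and 4 limit the number of changed events, for bounded and arbitrary width respectively. Section 5 limits the sum of the changes.

## 2 The model

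### 2.1 Timetables and delays

We use the timetabling problems of [7]. Let $G=(V,A)$ be a directed acyclic graph (DAG) of *events* and *activities*, with a source from which all events can be reached. Activity $a$ has minimal duration $L^0_a\ge L_{\min}>0$. A *timetable* is a map $\pi:V\to\mathbb R^{\ge0}$ for which every activity $a=(u,v)$ has nonnegative *slack*
$$s_a=\pi_v-\pi_u-L^0_a .$$
The objective $f$ is one of
$$\text{(P1)}\quad\sum_{a=(u,v)}w_a(\pi_v-\pi_u),\qquad\qquad\text{(P2)}\quad\sum_v w_v\pi_v,$$
with nonnegative weights and positive optimal value $f^*$. All results hold for both objectives.

The *width* of $G$ is the largest number of events no two of which are joined by a directed path. A *linear graph* has events $0,\dots,n$ and activities $j=(j-1,j)$ for $1\le j\le n$. We write $\log$ for the binary logarithm.

In step $k=1,\dots,\sigma$, one activity $a$ is *delayed*: its minimal duration is set to a value in $[L^0_a,L^0_a+\alpha]$. A *recovery algorithm* then outputs a timetable $x^k\ge\pi$ for the current durations. The algorithm is deterministic, and it knows the instance, the parameters and the past. We put $x^0=\pi$.

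**Definition 1.** Let $d$ be a distance between timetables. A timetable π is *stepwise robust* if some recovery algorithm guarantees $d(x^k,x^{k-1})\le\Delta$ for all $k\le\sigma$ and all delay sequences. It is *cumulatively robust* if some recovery algorithm guarantees $d(x^k,\pi)\le\Delta$.

Until Section 5, $d(x,y)=|\{v:x_v\ne y_v\}|$ and Δ is a positive integer. Recovery by CPM outputs the componentwise smallest feasible $x^k\ge\pi$.

*Example 1.* On a linear graph with $n\ge\sigma$, give the first activity slack 0 and all others slack α. If activities $2,\dots,\sigma$ are delayed by α, CPM does nothing. A delay of α on activity 1 then moves σ events at once. Nevertheless, the timetable is stepwise robust with Δ = 1: whenever $(u,v)$ is delayed, set $x_v=\pi_v+\alpha$, even if this is not yet necessary.

### 2.2 Price of robustness

**Definition 2.** The *price of robustness* of a class of graphs is the supremum, over all instances on these graphs, of $\inf\{f(\pi)/f^*:\pi\text{ robust}\}$. We write it as
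$$P_{rob}=1+\Psi\cdot\alpha/L_{\min}.$$

Multiplying an optimal timetable by $1+\alpha/L_{\min}$ gives every activity slack at least α, so that no recovery is needed. This is *strict robustness*, and it shows that $\Psi\le1$.

For lower bounds on linear graphs we take $L^0\equiv L_{\min}$. In (P1) every activity has weight 1. In (P2) the last event has weight 1 and the others have weight 0. Then $f^*=nL_{\min}$ and $f(\pi)\ge f^*+\sum_as_a$. Letting $n\to\infty$ gives the following.

*Remark 1.* If every robust timetable has total slack at least $\alpha\psi(n-n_0)$, with $n_0$ independent of $n$, then $\Psi\ge\psi$.

### 2.3 Recovery by the critical path method

We need a standard covering argument.

**Lemma 1.** *Let $s>0$ and $m\ge1$. If a timetable on a linear graph has total slack less than $s(n-m)$, then there are $m$ consecutive activities such that, for every $j\le m$, the first $j$ of them have total slack at most $js$.*

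*Proof.* Otherwise, as long as at least $m$ activities remain, we can cut off from the left a block of at most $m$ activities with mean slack greater than $s$. These blocks cover more than $n-m$ activities, a contradiction. □

**Proposition 1.** *On linear graphs, $\Psi\ge\min\{1,\sigma/(\Delta+1)\}$ under the cumulative limitation. The same holds under the stepwise limitation if recovery is by CPM.*

*Proof.* Let $m=\Delta+1$, $p=\min\{\sigma,m\}$ and $0<s<\alpha p/m$. Suppose that a stretch as in Lemma 1 exists, and number its activities $1,\dots,m$. Delay $p,p-1,\dots,1$ by α, in this order. The head of activity $j$ is then late by at least $\alpha\min\{j,p\}-js>0$. This violates the cumulative limitation.

Under CPM, the lateness of that head is the largest value of delay minus slack on a path ending there, or 0 if no value is positive. If it is positive before the last step, it is attained on a path starting with an activity $i\in\{2,\dots,p\}$. After the last step, extending this path back to activity 1 adds at least $(i-1)(\alpha-s)>0$. Hence all $m$ heads move in the last step.

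In both cases a robust timetable has total slack at least $s(n-m)$, and Remark 1 applies. □

## 3 Stepwise recovery with number of events as limitation

This section proves our main result.

**Theorem 1.** *Let σ ≥ 2 and Δ, ω ≥ 1. For stepwise robustness on DAGs of width at most ω,*
$$\Psi=\Theta\big(\min\{1,\ \omega\log^2\sigma/\Delta\}\big),$$
*with absolute constants. On linear graphs the same holds with ω = 1.*

### 3.1 A robust algorithm for a DAG of width ω

Let $h=\lfloor\log\sigma\rfloor+1$ and assume $\Delta\ge3\omega(h+1)$. Put
$$m=\Big\lfloor\frac{\Delta}{3\omega(h+1)}\Big\rfloor,\qquad D=mL_{\min},\qquad\gamma=\frac{2\alpha(h+1)}{D}.$$
Let τ be an optimal timetable of the undisturbed instance. We plan $\pi=(1+\gamma)\tau$, so that $f(\pi)=(1+\gamma)f^*$.

For $0\le i\le h$, a *block of level $i$* is an interval $B=[j2^iD,(j+1)2^iD)$ with an integer $j\ge0$. Let $B^+$ be the next block of the same level. Let $F_B$ be the continuous function that is 0 before $B^+$, linear on $B^+$, and 1 after $B^+$.

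For $i<h$, let $\hat B$ be the block of level $i+1$ containing $B$, and put $g_B=F_B-F_{\hat B}$. Whether $B$ is the left or the right half of $\hat B$, the function $g_B$ is nonnegative. It vanishes outside the half-open interval of length $3\cdot2^iD$ that follows $B$.

The slack in $B^+$ serves as a reserve for $B$. Adding a multiple of $g_B$ to the event times refills this reserve from the reserve of $\hat B$. The algorithm spreads each refill over many steps.

> **Algorithm Refill**
>
> INPUT: a delay on $(u,v)$. Let $B_0\subset\dots\subset B_h$ be the blocks containing $\tau_v$. Every block $B$ has a counter $c(B)$, initially 0.
>
> 1. Postpone every event $z$ with $\tau_z\ge\tau_v$ by $\alpha(1-F_{B_0}(\tau_z))$.
> 2. For each $i<h$, if $B_i$ has an unfinished transfer, execute its next $3m\omega$ instructions, or all of them if fewer remain.
> 3. Increase $c(B_0),\dots,c(B_h)$ by one.
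> 4. For each $i<h$ such that $2^i$ divides $c(B_i)$, open a *transfer* for $B_i$. This is the list of instructions "postpone $z$ by $2^i\alpha\,g_{B_i}(\tau_z)$", for all $z$ with $g_{B_i}(\tau_z)>0$, in order of decreasing $\tau_z$.

**Theorem 2.** *Let $G$ have width at most ω, and let $\Delta\ge3\omega(h+1)$. Then π is stepwise robust with recovery algorithm Refill. The algorithm only postpones events, and only events planned no earlier than the head of the delayed activity. Consequently, for every Δ ≥ 1,*
$$\Psi\le\min\{1,\ 12\,\omega(h+1)^2/\Delta\}.$$

*Proof.* The statement about postponements is immediate from the definitions.

*Number of changes.* Events whose τ-values lie in a half-open interval of length $L_{\min}$ are not joined by any path, so there are at most ω of them. Step 1 therefore changes at most $2m\omega$ events. Step 2 changes at most $3m\omega h$, and the total is at most Δ.

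A transfer of level $i$ has at most $3\cdot2^im\omega$ instructions. It is thus finished before the next transfer of the same block is opened. If $r(B)$ denotes the number of finished transfers of a block $B$ of level $i$, then
$$c(B)-2^ir(B)\le2^{i+1}.\tag{1}$$
This also holds for $i=h$, where $r(B)=0$ and $c(B)\le\sigma<2^h$.

*Feasibility.* Fix an activity $a=(u,v)$ and write $\nabla F=F(\tau_v)-F(\tau_u)$. The contributions to $x_v-x_u$ are as follows.

- An execution of Step 1 contributes at least $-\alpha\nabla F_{B_0}$. If $a$ is the delayed activity, it contributes $\alpha-\alpha\nabla F_{B_0}$.
- A finished transfer of a block $B$ of level $i$ contributes $2^i\alpha(\nabla F_B-\nabla F_{\hat B})$.
- An unfinished transfer contributes at least $-2^i\alpha\nabla F_{\hat B}$. Indeed, if it has not moved $u$, its contribution is nonnegative. If it has moved $u$, then $v$ has also received its full amount, because $\tau_v>\tau_u$.

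For each block $B$, the negative multiples of $\alpha\nabla F_B$ in this list have total coefficient at most $c(B)$ in absolute value. At level 0 this is clear. At level $i\ge1$, each half $B'$ of $B$ accounts for $2^{i-1}\lfloor c(B')/2^{i-1}\rfloor\le c(B')$. By (1), the net coefficient of $\alpha\nabla F_B$ is therefore at least $-2^{i+1}$.

The sum of $\nabla F_B$ over the blocks of level $i$ is at most $(\tau_v-\tau_u)/(2^iD)$. Let $\chi=1$ if $a$ has been delayed, and $\chi=0$ otherwise. Then
$$x_v-x_u\ \ge\ \Big(1+\gamma-\frac{2\alpha(h+1)}D\Big)(\tau_v-\tau_u)+\alpha\chi\ \ge\ L^0_a+\alpha\chi .$$

*Price.* Since $m\ge\Delta/(6\omega(h+1))$, we have $\gamma L_{\min}/\alpha\le12\omega(h+1)^2/\Delta$. For $\Delta<3\omega(h+1)$, the claimed bound follows from strict robustness. □

### 3.2 A lower bound on a linear graph

The lower bound holds for a larger class of algorithms. These may move events in both directions, need not respect $x^k\ge\pi$, and are limited only in their total number of changes. We need this generality in Section 3.3.

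**Theorem 3.** *Let σ ≥ 2, Δ ≥ 1 and $N=\sigma\Delta$, and let π be a timetable on a linear graph. Suppose that some deterministic online algorithm maintains feasibility under every sequence of σ delays of size α on distinct activities, with at most $N$ changes of event times in total.*

*(a) Any $2N+1$ consecutive activities have total slack at least α.*

*(b) Suppose that $H=\lfloor(\ln\sigma)/20\rfloor\ge1$, and put*
$$\Lambda=\min\Big\{\frac H{12},\ \frac{H^2}{2400\Delta}\Big\}.$$
*In any family of disjoint windows of $N$ consecutive activities, at most $2N$ windows have mean slack at most $(1-e^{-\Lambda})\alpha$.*

We scale time so that α = 1. An *interval* is a set of consecutive activities. The *end events* of the interval $\{p,\dots,q\}$ are $p-1$ and $q$. The proof uses two lemmata, the first of which is the analogue of the laziness reduction in [5].

**Lemma 2.** *We may assume that in each step $k$ there is a set $R_k=\{l+1,\dots,r\}\subseteq\{0,\dots,n+1\}$ that contains the delayed activity and for which exactly the events $l+1,\dots,r-1$ change. In particular, $\sum_k(|R_k|-1)\le N$.*

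*Proof.* We simulate the given algorithm, with outputs $x^k$, and maintain timetables $y^k$, starting with $y^0=\pi$. Let activity $j$ be delayed in step $k$. Let $l\le j-1$ be the largest and $r\ge j$ the smallest event at which $y^{k-1}$ and $x^k$ agree. If no such event exists, use $l=-1$ or $r=n+1$, respectively.

Obtain $y^k$ from $y^{k-1}$ by copying $x^k$ strictly between $l$ and $r$. An activity in $R_k$ has both its times from $x^k$. Every other activity keeps its times and its minimal duration. Hence $y^k$ is feasible. Moreover,
$$d(y^k,y^{k-1})+d(y^k,x^k)=d(y^{k-1},x^k)\le d(y^{k-1},x^{k-1})+d(x^{k-1},x^k).$$
Summing over $k$ shows that the total number of changes has not increased. □

Note that step $k$ does not move the end events of an interval containing $R_k$.

Call an activity *open* if it has not been delayed, and let $\operatorname{op}(I)$ be the number of open activities in $I$. For the current timetable $x$, the *deficit* of $I=\{p,\dots,q\}$ is
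$$\operatorname{def}(I)=\sum_{j\in I}(L^0_j+1)-(x_q-x_{p-1}).$$
The deficit is additive, and it changes only when an end event moves. It equals $\operatorname{op}(I)$ minus the current slack in $I$, so $\operatorname{def}(I)\le\operatorname{op}(I)$.

Fix $0<\kappa\le1/12$. If $\operatorname{op}(I)\ge1$, the *quality* of $I$ is
$$Q(I)=\frac{\operatorname{def}(I)}{\operatorname{op}(I)^{1-\kappa}}\ \le\ \operatorname{op}(I)^\kappa.\tag{2}$$
An interval $T$ is *balanced* if $Q(T)>0$ and no subinterval has larger quality. In that case $\operatorname{def}(I)\le Q(T)\operatorname{op}(I)^{1-\kappa}$ for every subinterval $I$, including those without open activities.

**Lemma 3.** *At some moment, let $T$ be balanced with quality $Q$ and $\operatorname{op}(T)=U$, and let $M\subseteq T$ be an interval with $\operatorname{op}(M)\ge U/3$. Suppose that at the same or a later moment, $t$ further activities of $M$ have been delayed and the end events of $M$ have the same times as before. Then $M$ contains an interval $I$ which at that moment satisfies $1\le\operatorname{op}(I)\le\lceil U/2\rceil$ and*
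$$Q(I)\ge Q\cdot\exp\big(-11\kappa+(1-\kappa)t/U\big).$$

*Proof.* At the first moment, let $\beta U$, $\mu U$ and $\beta'U$ be the numbers of open activities of $T$ before, inside and after $M$. We have $z^{1-\kappa}\le z+\kappa$ for $z\ge0$, by the inequality of arithmetic and geometric means. Since $T$ is balanced and $\mu\ge1/3$,
$$\operatorname{def}(M)\ge QU^{1-\kappa}\big(1-\beta^{1-\kappa}-\beta'^{\,1-\kappa}\big)\ge QU^{1-\kappa}(\mu-2\kappa)\ge QU^{1-\kappa}\mu(1-6\kappa)>0.$$
At the second moment the deficit is the same, and so $0<\operatorname{op}(M)=\mu U-t\le\mu Ue^{-t/U}$. Hence
$$Q(M)\ge Q\,3^{-\kappa}(1-6\kappa)\,e^{(1-\kappa)t/U}.$$

Split $M$ into two intervals with $u_1,u_2\le\lceil U/2\rceil$ open activities. Let $I$ be the part of larger quality, disregarding a part without open activities. By concavity,
$$\operatorname{def}(M)\le Q(I)\big(u_1^{1-\kappa}+u_2^{1-\kappa}\big)\le2^\kappa Q(I)\operatorname{op}(M)^{1-\kappa}.$$
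Thus $Q(I)\ge2^{-\kappa}Q(M)$. Finally, $1-6\kappa\ge4^{-6\kappa}$ for $\kappa\le1/12$, and $\ln6+6\ln4<11$. □

*Proof of Theorem 3.* For (a), delay the middle activity. Among the $N+1$ events on each side of it, at least one keeps its time. The slack between these two events must absorb the delay.

For (b), call a window *low* if its mean slack is at most $1-e^{-\Lambda}$, and suppose that more than $2N$ windows are low. Since $\sum_k|R_k|\le N+\sigma\le2N$, there is always a low window that no $R_k$ has met so far. Put $\kappa=\Lambda/H$.

*The adversary.* We maintain intervals
$$T_1\supseteq M_1\supseteq T_2\supseteq\dots\supseteq T_H\supseteq M_H .$$
The lifetime of one choice of $T_i$ is a *phase* of level $i$. Before each delay, every level without a running phase starts one, in increasing order of $i$:

- $T_1$ is a subinterval of maximum quality in a low window not yet met by any $R_k$.
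- For $i>1$, $T_i$ has maximum quality among the subintervals $I\subseteq M_{i-1}$ with $1\le\operatorname{op}(I)\le\lceil U_{i-1}/2\rceil$.
- We record the present values $U_i=\operatorname{op}(T_i)$ and $Q_i=Q(T_i)$, and the number $b_i$ of delays so far.
- $M_i$ is obtained from $T_i$ by removing the shortest prefix and the shortest suffix that each contain $\lfloor U_i/3\rfloor$ open activities.

In step $k$ we delay an open activity of $M_H$. At each level with $R_k\subseteq T_i$ we replace $M_i$ by the interval $M_i\cup R_k$. At all other levels the phase ends. If a phase ends, so do the phases of all deeper levels.

During a phase, the current $M_i$ contains all sets $R_k$ of that phase. Hence Lemma 3 applies to $T_i$, taken at the start of the phase, and to the current $M_i$. By induction, every $T_i$ exists and is balanced when chosen, and $M_H$ always contains an open activity.

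*Phases are short.* Consider the chain after $k$ delays, just before the next one. Put $b_{H+1}=k$, and let $Q_{H+1}$ be the quality of the interval that Lemma 3 provides in $M_H$. Then
$$\ln Q_{i+1}\ge\ln Q_i-11\kappa+(1-\kappa)\frac{b_{i+1}-b_i}{U_i}\qquad(1\le i\le H).\tag{3}$$
Since $T_1$ was chosen in an untouched low window, $Q_1\ge e^{-\Lambda}N^\kappa$. By (2) and (3),
$$U_i\ge Ne^{-12H}\ge e^8\Delta>14\Delta .\tag{4}$$
In particular, $U_{i+1}\le2U_i/3$ and $\lfloor U_i/3\rfloor\ge U_i/4$.

Summing (3) and using $Q_{H+1}\le N^\kappa$ gives
$$\sum_{i=1}^H\frac{b_{i+1}-b_i}{U_i}\le\frac{12\Lambda}{1-\kappa}\le14\Lambda .$$
As the $U_i$ decrease geometrically,
$$\sum_{i=1}^H\frac{k-b_i}{U_i}=\sum_{j=1}^H(b_{j+1}-b_j)\sum_{i\le j}\frac1{U_i}\le42\Lambda .$$
For a phase $E$, let $U_E$ be its recorded value $U_i$, and let $t_E\ge1$ be the number of delays issued during it. Summing the last inequality over $k=0,\dots,\sigma-1$ yields
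$$\sum_E\frac{t_E(t_E-1)}{U_E}\le84\Lambda\sigma.\tag{5}$$

*Ending a phase is expensive.* Suppose that a phase of level $i$ ends. The union of its initial $M_i$ and all its sets $R_k$ is an interval not contained in $T_i$. This union therefore covers the removed prefix or the removed suffix. For each activity $j$ of the covered part, charge the pair $(k,j)$, where $k$ is the first step of the phase with $j\in R_k$.

Just before that step, $j$ lies in $T_i\setminus M_i$. These sets are disjoint for different levels, and none contains the delayed activity. So no pair is charged twice, and at most $\sum_k(|R_k|-1)\le N$ pairs are charged.

Each phase $E$ that ends charges at least $U_E/4$ pairs. The values $U_E$ of the phases still running after step σ sum to at most $3N$. Thus
$$\sum_EU_E\le7N.\tag{6}$$

*Conclusion.* By (4) and (6) there are at most σ/2 phases. Since $\sum_Et_E=H\sigma$, we get $\sum_E(t_E-1)\ge H\sigma/2$. The Cauchy–Schwarz inequality with (5) and (6) gives
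$$\frac{H^2\sigma^2}4\le\sum_E\frac{(t_E-1)^2}{U_E}\cdot\sum_EU_E\le588\,\Lambda\Delta\sigma^2 .$$
Hence $\Lambda\ge H^2/(2352\Delta)$, contrary to the definition of Λ. □

**Corollary 1.** *Under the assumptions of Theorem 3, the total slack is at least $\alpha\,\psi(\sigma,\Delta)(n-n_0)$, where $n_0$ depends only on σ and Δ, and*
$$\psi(\sigma,\Delta)\ge c\min\{1,\log^2\sigma/\Delta\}$$
*for an absolute constant $c>0$. Moreover, $\psi\to1$ if $\sigma\to\infty$ and $\Delta=o(\log^2\sigma)$.*

*Proof.* For $\sigma<e^{20}$, take $\psi=1/(2\sigma\Delta+1)$ by (a). Otherwise take $\psi=1-e^{-\Lambda}$ by (b). □

Together with Theorem 2 and Remark 1, this locates the point at which recovery starts to pay.

**Corollary 2.** *On linear graphs, as $\sigma\to\infty$, we have $\Psi\to1$ if $\Delta/\log^2\sigma\to0$, and $\Psi\to0$ if $\Delta/\log^2\sigma\to\infty$.*

### 3.3 A lower bound for width ω

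*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, take layers $V_0,\dots,V_{3n+2}$. The first and last layers have one event each, and the others have ω events. Join consecutive layers by all possible activities, each of minimal duration $L_{\min}$. This DAG has width ω, and it is linear for ω = 1.

In (P1), give weight 1 to the activities of one path from the source to the sink. In (P2), give weight 1 to the sink. All other weights are 0. Then $f^*=(3n+2)L_{\min}$.

From a stepwise robust π and its recovery algorithm we derive an algorithm for a linear graph with $n$ activities of minimal duration $3L_{\min}$. The time $X_j$ of event $j$ is initially a median of the times in $V_{3j+1}$. It is reset to a current median whenever it ceases to lie between the smallest and the largest time in that layer. A delay on activity $j$ of the linear graph is simulated by a delay on one fixed activity from $V_{3j-1}$ to $V_{3j}$.

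Every event of $V_{3j-2}$ is joined to every event of $V_{3j+1}$ by a path through this activity. Applying this to the latest event of the former layer and the earliest of the latter shows that $X$ is always feasible.

At least ω/2 events of a layer must change after a median is chosen and before it has to be reset. So $X$ undergoes at most $\sigma\Delta'$ changes in total, where
$$\Delta'=\lceil2\Delta/\omega\rceil\le3\max\{1,\Delta/\omega\}.$$
By Corollary 1, the initial values satisfy
$$f(\pi)\ge X_n-X_0\ge3nL_{\min}+\alpha\,\psi(\sigma,\Delta')(n-n_0).$$
Letting $n\to\infty$ and using $\log\sigma\ge1$, we obtain
$$\Psi\ge\frac{\psi(\sigma,\Delta')}3\ge\frac c9\min\Big\{1,\frac{\omega\log^2\sigma}\Delta\Big\}.\qquad\square$$

### 3.4 Delays in chronological order

The adversary above moves back and forth along the line, which is appropriate for disturbances announced in advance. In the *chronological* variant on a linear graph, the indices of the delayed activities increase. After a delay on activity $j$, the events $0,\dots,j-1$ may no longer change. Refill obeys this rule, so Theorem 2 remains valid. Some dependence on σ is still unavoidable.

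**Theorem 4.** *In the chronological variant, for σ ≥ 13,*
$$\Psi\ge1-(12/\sigma)^{1/(48\Delta)}=\Omega\big(\min\{1,\log\sigma/\Delta\}\big).$$

*Proof.* Let α = 1, $\kappa=1/(48\Delta)$ and $N=\lfloor\sigma/2\rfloor\Delta$. In a robust timetable, consider a window of $N$ activities with mean slack $1-\delta$, where δ > 0. Let $T$ be a subinterval of maximum quality, so that $Q(T)\ge\delta N^\kappa$. We repeat the following round while $U=|T|\ge4\Delta$.

Delay the first $t=\lceil U/(4\Delta)\rceil\le U/(2\Delta)$ activities of $T$, in order. At most $U/2$ events change, and the first event of $T$ does not. Among the heads of the activities in positions $\lceil U/2\rceil,\dots,U$ of $T$, one is therefore unchanged. Let $M$ be the prefix of $T$ ending there.

Since $(1-\kappa)t/U\ge11\kappa$, Lemma 3 gives an interval with at most $\lceil U/2\rceil\le2U/3$ open activities whose quality is at least the former quality of $T$. Its delayed activities form a prefix of nonpositive deficit. Remove them, and let the new $T$ be a subinterval of maximum quality in the remainder.

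The delays are chronological, and there are at most $3N/(2\Delta)\le\sigma$ of them. At the end, (2) gives $\delta N^\kappa\le Q(T)\le(4\Delta)^\kappa$, and hence $\delta\le(12/\sigma)^\kappa$. This holds for every window, so Remark 1 applies. □

## 4 Stepwise recovery on an arbitrary DAG

We now compare stepwise recovery with a lower bound that depends on the individual timetable. Given π and some delays, an event is *affected* if, on some path ending in it, the total delay exceeds the total slack. Every recovery must postpone the affected events.

Let $\rho_\sigma(\pi)$ be the least positive integer ρ such that, for all $k\le\sigma$, delays of size α on any $k$ activities affect at most $k\rho$ events. Stepwise robustness clearly requires $\Delta\ge\rho_\sigma(\pi)$. As before, $h=\lfloor\log\sigma\rfloor+1$.

**Lemma 4.** *Let $\lambda=4h$ and let ρ be a positive integer. Suppose that for every set $S$ of at most σ activities, delays of size λα on $S$ affect at most $\rho|S|$ events under π. Then π is stepwise robust with $\Delta=2h\rho$.*

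*Proof.* For $0\le i<h$, a *batch* of level $i$ consists of $2^i$ consecutive steps, the last of which is a multiple $b\le\sigma$ of $2^i$. Let $S$ be the set of activities delayed in the batch, and define
$$y_z=\max_P\big(\alpha|P\cap S|-s(P)/\lambda\big).$$
Here $P$ ranges over the paths ending in $z$, including the empty path, and $s(P)$ is the total slack of $P$ under π. The vector $y$ is nonnegative and has at most $2^i\rho$ nonzero entries. For $a=(u,v)$ it satisfies $y_v-y_u\ge-s_a/\lambda$, and $y_v-y_u\ge\alpha-s_a/\lambda$ if $a\in S$.

Fix a topological order. In steps $b,\dots,b+2^i-1$, add $y$ to the timetable in reverse topological order, at most ρ nonzero entries per step. In steps $b+3\cdot2^i,\dots,b+4\cdot2^i-1$, subtract it at the same rate in topological order. Each step changes at most $2\rho$ events per level, and no event is ever earlier than in π.

The part of $y$ that is present at any moment is its restriction to a final segment of the order. It therefore contributes at least $-s_a/\lambda$ to $x_v-x_u$. At most four batches per level are present, so these losses total at most $s_a$.

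It remains to show that every delay so far belongs to a batch that is fully present. Among the batches containing the delay whose addition period is over, take one of highest level. Such a batch exists, because level 0 is added immediately. Let it have level $i$ and last step $b$. If its subtraction had begun, the batch of level $i+1$ containing it would exist, and the addition period of that batch would have ended by step $b+3\cdot2^i-1$. This contradicts our choice. □

**Theorem 5.** *Let π be a timetable on any DAG, and let σ ≥ 2.*

*(a) Every timetable whose slack on each activity is at least $4h$ times that of π is stepwise robust with $\Delta=2h\rho_\sigma(\pi)$.*

*(b) Let ρ be a positive integer. If, for every integer $k\le4h\sigma$, any single delay of size $k\alpha$ affects at most $k\rho$ events, then π itself is stepwise robust with $\Delta=8h^2\rho$.*

*(c) If (a) holds for all instances with factors $p(\sigma)$ and $q(\sigma)\in\mathbb N$ in place of $4h$ and $2h$, then $pq=\Omega(\log^2\sigma)$. The factor $8h^2$ in (b) also has optimal order.*

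*Proof.* (a) An event affected under the new timetable by delays of size λα on $S$ is affected under π by delays of size α on $S$. Apply Lemma 4.

(b) Put delays of size λα on a set $S$ with $|S|\le\sigma$. For each affected event, select one entering activity that determines its CPM time. Starting from an affected event $z$, follow the selected activities backwards to the first unaffected event. This gives a path $P_z$ on which delay exceeds slack, and its first activity lies in $S$.

Group the affected events by this first activity. Paths from different groups share no activity. If the paths of one group contain $k$ activities of $S$ in total, each of them has slack less than $k\lambda\alpha$. The whole group is then affected by a single delay of that size on the common first activity, so it has at most $k\lambda\rho$ members. In total, at most $\lambda\rho|S|$ events are affected, and Lemma 4 gives $\Delta=2h\lambda\rho$.

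(c) Take a long linear graph with slack α/ρ on every activity. A single delay of size $k\alpha$ affects at most $k\rho$ events. The grouping argument in (b), applied to delays of size α, gives $\rho_\sigma(\pi)\le\rho$. Hence Corollary 1 implies
$$\frac p\rho\ge c\min\Big\{1,\frac{\log^2\sigma}{q\rho}\Big\}.$$
For large ρ this says $pq\ge c\log^2\sigma$. The same instance with $p=1$ proves the claim about (b). □

The hypothesis of (b) concerns single delays only. It can be tested in polynomial time by computing shortest paths with the slack times as lengths.

## 5 Stepwise recovery with sum of changes as limitation

Finally, let $d(x,y)=\|x-y\|_1$, the second distance considered in [7], and let Δ > 0. Refill relies on a large postponement costing no more than a small one. This is no longer true, and the dependence on σ becomes linear.

**Theorem 6.** *For stepwise robustness on linear graphs with this distance,*
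$$\frac{\sigma\alpha}{2\Delta+\sigma\alpha}\le\Psi\le\min\Big\{1,\frac{\sigma\alpha}{2\Delta}\Big\}.$$

*Proof.* For the upper bound, start at time 0 and give every activity slack $s=\sigma\alpha^2/(2\Delta)$. The price is at most $1+s/L_{\min}$. After a delay on activity $p$, postpone event $p+j-1$ by $\max\{0,\alpha-js/\sigma\}$ for each $j\ge1$. These amounts sum to at most $\sigma\alpha^2/(2s)=\Delta$. Each step absorbs the new delay and uses at most $s/\sigma$ of the slack of each activity, so σ steps are possible.

For the lower bound, let $0<s<\alpha$ and $m=\lceil\sigma\alpha/s\rceil$. Suppose that a robust timetable contains a stretch as in Lemma 1, and delay its first σ activities by α. The head of its $j$-th activity is then late by at least
$$\varphi(j)=\max\{0,\ \alpha\min\{j,\sigma\}-js\}.$$
The function φ vanishes at 0 and at $m$, and it is convex between consecutive integers. Therefore
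$$\sigma\Delta\ge\sum_{j=1}^m\varphi(j)\ge\int_0^m\varphi(t)\,dt=\frac{\sigma^2\alpha(\alpha-s)}{2s},$$
that is, $s\ge\sigma\alpha^2/(2\Delta+\sigma\alpha)$. For every smaller $s$, Lemma 1 gives total slack at least $s(n-m)$, and Remark 1 applies. □

## 6 Conclusions

When each recovery step is limited separately, it pays to postpone events before feasibility requires it. On linear graphs, this reduces the number of changes per step needed to halve the slack of strict robustness from order σ to order $\log^2\sigma$, and no deterministic algorithm does better. We determined the order of the price of robustness for every width, and the overhead needed to pass from average to stepwise limits on arbitrary DAGs. We made no attempt to optimize the constants.

Two questions remain open. For chronological delays, our bounds leave a gap between $\log\sigma$ and $\log^2\sigma$. We also do not know whether Theorem 5(a) holds with a constant factor on the slack and a factor $O(\log^2\sigma)$ on Δ.
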